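\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{\mathbb R}
\def\tr{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{The square-root rule for exact designs with nuisance effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that the treatment comparisons of interest are the edges of a connected graph. Without nuisance effects, the $A$-optimal proportion of a treatment is proportional to the square root of its degree. We prove that this rule also governs the exact $A$-optimal block designs. When the replications are large enough, in a sense measured by the effective resistances of the graph, the replication of every single treatment is asymptotically the one given by the rule, provided that either the blocks are large or each comparison involves a treatment of large degree. In the second case the blocks may be as small as two, and we also obtain the optimal value of the criterion asymptotically. For general contrasts of maximal rank and blocks of size $k$, the ratios of replications deviate from the rule asymptotically by a factor of at most $(k+1)/(k-1)$, which is attained for odd $k$. The bounds are uniform in the number of treatments, and they hold for all local optima of the exchange algorithm. We give related results for general nuisance effects, row-column designs and time trends. Finally, for blocks of size two, we express the optimal approximate design for any connected graph and any of Kiefer's criteria by a fractional power of the Laplacian.
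\end{abstract}

\section{Introduction}

Consider an experimenter who has $N$ trials for comparing $v$ treatments, with the trials subject to nuisance effects such as blocks or a time trend. The first decision to be made is how many times each treatment should be used.

In the absence of nuisance effects, the answer for the $A$-criterion is simple. \citet{Rosa} represents a system of pairwise comparisons by a graph $G$ on the treatments, with one edge for each comparison, and shows that the $A$-optimal proportions are
\begin{equation}\label{eRule}
w_i^*=\frac{\sqrt{d_i}}{\sum_j\sqrt{d_j}},\qquad i=1,\ldots,v,
\end{equation}
where $d_i$ is the degree of $i$. For comparisons with a control, this is the classical square-root rule (see \citealp{Dunnett}). The main reason for studying such proportions is their use in models with nuisance effects, in which every optimal approximate design must attain them \citep{RosaHarman}.

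However, the approximate theory allows each block to be divided among all the treatments. If the blocks have a small size $k$ and $v$ is large, no exact design resembles the approximate optimum, no matter how many blocks there are. It is therefore not clear that \eqref{eRule} says anything about the designs that can actually be performed. \citet{Rosa} points out that the known exact optima for comparisons with a control have proportions close to the approximate ones. On the other hand, there are $A$-optimal designs for all pairwise comparisons in which one treatment takes half of the trials (see \citealp{BaileyCameron}).

The exact theory has dealt mostly with highly symmetric graphs: complete graphs \citep{Kiefer}, stars \citep{MajumdarNotz,HedayatMajumdar,Stufken} and complete bipartite graphs \citep{Majumdar}. Its results usually require a suitably balanced design to exist. For general contrasts there are ideal information matrices that one can try to approach \citep{KaoEA} and search algorithms \citep{JonesEccleston}, but we know of no result that locates the replications of the optimal designs. Efficiency bounds are not enough for this purpose, because the replication of one treatment among many can be doubled with almost no effect on the criterion.
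\bigskip

In this paper, we prove that the exact optimal designs obey \eqref{eRule}, treatment by treatment. Let $G$ be any connected graph, let $R$ be the largest effective resistance between two of its vertices, and let
$$
\eta=\frac{\sqrt R}{N}\sum_j\sqrt{d_j},\qquad \gamma=\max_{i\sim j}\frac1{\sqrt{d_id_j}} .
$$
For the three classical families of graphs, and for expanders, $1/\eta$ is of the order of the smallest replication prescribed by \eqref{eRule}. Our main result (Theorems \ref{tBlocks} and \ref{tGraph}) is that if $\eta$ is below an absolute constant, then the replications $n_i$ of every exact $A$-optimal design in blocks of size $k\geq2$ satisfy
\begin{equation}\label{eMain}
n_i=Nw_i^*\Big(1+O\big(\min\{k^{-1},\gamma^{1/4}\}+\eta^{1/2}\big)\Big)\quad\text{for all } i,
\end{equation}
with an absolute implied constant. No symmetry or divisibility conditions are needed. We show by examples that neither the condition on $\eta$ nor the first error term can be omitted. We have not optimized the numerical constants, and we do not claim that the exponents $1/4$ and $1/2$ are the best possible.

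The bound in terms of $k$ holds for all systems of contrasts of rank $v-1$. The upper bound on the replications extends to general nuisance effects (Theorem \ref{tGeneral}), and two-sided bounds hold for row-column designs and time trends (Theorem \ref{tOther}). When both the blocks and the degrees are small, the rule is only an approximation. For $k=2$, we determine what replaces it, for all of Kiefer's criteria (Theorem \ref{tPairs}).

The proofs of Theorems \ref{tGeneral}--\ref{tOther} use only the fact that the design cannot be improved by changing the treatment in one trial. The update formula for such changes goes back to \citet{Fedorov}. The idea of averaging the resulting inequalities to control a local optimum appears in \citet{MadanEA} and \citet{LauZhou}, who bound the value of the criterion when regressors are selected from a common list. To control the individual replications, we represent the treatments by points in a Euclidean space, and we combine the geometry of the smallest ball containing these points with a maximum principle.

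\subsection{Notation}

We write $1_n$ for the vector of $n$ ones and $e_i$ for the standard unit vectors. The Euclidean inner product and norm are $\ip xy$ and $\nm x$, the Moore-Penrose inverse of $A$ is $A^+$, and $x_+=\max\{x,0\}$. Graphs are simple, and $i\sim j$ means that the vertices $i$ and $j$ are adjacent. The symbol $O(x)$ stands for a quantity whose absolute value is at most an \emph{absolute} constant times $x$.

\subsection{The Model}

An exact design is a map $\xi:\{1,\ldots,N\}\to\{1,\ldots,v\}$, $v\geq2$, which assigns a treatment to each trial. The replication $n_i$ is the number of trials with $\xi(t)=i$. Let $T$ be the $N\times v$ matrix with rows $e_{\xi(t)}^T$. The responses follow the model
\begin{equation}\label{eModel}
Y=T\tau+Z\theta+\varepsilon,
\end{equation}
where $\tau$ are the treatment effects, $\theta$ are the nuisance effects, and the errors are uncorrelated with zero mean and a common variance. The matrix $Z$ is given, and its column space contains $1_N$. Let $P$ be the orthogonal projector on this space, and put
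$$
h_t=P_{tt},\qquad h=\max_t h_t,\qquad \Lambda=\max_t\sum_{t'}|P_{tt'}| .
$$
Since $P1_N=1_N$, we have $\Lambda\geq1$. In a block experiment, $P$ replaces each entry of a vector by the mean over its block. Then $\Lambda=1$ and $1/h$ is the smallest block size. A treatment may occur in a block more than once.

The contrasts of interest are $Q^T\tau$, where $Q$ is a $v\times s$ matrix with $Q^T1_v=0$. We always assume that $\mathrm{rank}(Q)=v-1$. Let $Q_i=Q^Te_i$, which is a non-zero vector, and define
$$
L=QQ^T,\qquad d_i=\nm{Q_i}^2,\qquad S=\sum_i\sqrt{d_i},\qquad w_i^*=\sqrt{d_i}/S .
$$
For the pairwise comparisons given by a connected graph $G$, the matrix $Q$ is an oriented incidence matrix, $L$ is the Laplacian and $d_i$ are the degrees, so that $w^*$ is given by \eqref{eRule}.

The information matrix of $\xi$ for the treatment effects is $C=T^T(I-P)T$, and $C1_v=0$. The design is feasible if $\mathrm{rank}(C)=v-1$. The $A$-criterion is
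$$
\Psi(\xi)=\tr(Q^TC^+Q)
$$
for feasible designs, and $\Psi(\xi)=\infty$ otherwise. A feasible design is $A$-optimal if it minimizes $\Psi$. We call a feasible design \emph{stable} if $\Psi$ cannot be decreased by changing $\xi(t)$ for a single $t$. Every $A$-optimal design is stable, and so is every feasible design at which the exchange algorithm stops.

The size of the experiment enters our results through
$$
\eta=\frac{S\sqrt R}{N},\qquad\text{where}\quad R=\max_{i,j}\,(e_i-e_j)^TL^+(e_i-e_j).
$$

\begin{example}\label{exEta}
For a graph with minimum degree $d_{\min}$, we have $\eta=\sqrt{Rd_{\min}}/n^*_{\min}$, where $n^*_{\min}=\min_iNw_i^*$. For all pairwise comparisons, and for comparisons with one or several controls, $Rd_{\min}\leq2$. If the smallest positive eigenvalue of the normalized Laplacian is $\lambda$, then $Rd_{\min}\leq2/\lambda$. In these cases $\eta$ is small as soon as $n^*_{\min}$ is large, regardless of $v$. In every connected graph, $R$ is at most the diameter, which is at most $3v/d_{\min}$. Hence $\eta\leq\sqrt{3v}/n^*_{\min}$ always holds.
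\end{example}

\section{Geometric representation}\label{sGeometry}

\subsection{Representation of exact designs}

Let $\xi$ be a feasible design. We represent treatment $i$ by the point
$$
u_i=Q^TC^+e_i-u_0\in\R^s,
$$
where $u_0$ is chosen so that the smallest ball containing $u_1,\ldots,u_v$ is centered at the origin. Let $\rho$ be the radius of this ball. The center of the smallest enclosing ball is a convex combination of the points on its boundary. Thus there is a probability vector $\nu$ such that
\begin{equation}\label{eBall}
\sum_j\nu_ju_j=0\qquad\text{and}\qquad\sum_j\nu_j\nm{u_j-y}^2=\rho^2+\nm y^2\quad\text{for all }y\in\R^s .
\end{equation}

For each trial $t$, we define
$$
g_t=\sum_{t'}P_{tt'}u_{\xi(t')},\qquad f_t=u_{\xi(t)}-g_t,\qquad x_t=T^T(I-P)e_t .
$$
That is, $g_t$ and $f_t$ are the fitted values and the residuals in the regression of the points $u_{\xi(t)}$ on the nuisance regressors. Because the rows of $P$ sum to one,
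\begin{equation}\label{eXF}
x_t=\sum_{t'}P_{tt'}(e_{\xi(t)}-e_{\xi(t')}),\qquad f_t=\sum_{t'}P_{tt'}(u_{\xi(t)}-u_{\xi(t')})=Q^TC^+x_t .
\end{equation}
Finally, let $H=\max_{i,j}(e_i-e_j)^TC^+(e_i-e_j)$.

\begin{lemma}\label{lBasic}
Every feasible design $\xi$ satisfies the following.
\begin{enumerate}
\item[(i)] $\sum_{t:\,\xi(t)=i}f_t=Q_i$ for each $i$.
\item[(ii)] $\Psi(\xi)=\sum_t\nm{f_t}^2=\sum_i\ip{Q_i}{u_i}=\sum_t\ip{f_t}{u_{\xi(t)}}$.
\item[(iii)] $S^2/N\leq\Psi(\xi)\leq S\rho$. In particular, $\rho>0$.
\item[(iv)] $H\leq2\rho\sqrt R$.
\item[(v)] $\sum_tx_t^TC^+x_t=v-1\leq N\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_{t:\,\xi(t)=i}x_t=Ce_i$ and $\sum_tx_tx_t^T=C$. Together with \eqref{eXF} and $Q^TC^+C=Q^T$, this gives (i), the first equality in (ii) and the equality in (v). Since $\sum_iQ_i=0$, we get $\sum_i\ip{Q_i}{u_i}=\tr(LC^+)=\Psi(\xi)$. The last equality in (ii) follows from (i).

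By (i) and (ii), $S\leq\sum_t\nm{f_t}\leq\sqrt{N\Psi(\xi)}$ and $\Psi(\xi)\leq\sum_i\nm{Q_i}\rho$, which is (iii).

Let $z=e_i-e_j$ and $y=Q^TL^+z$. Then $Qy=z$ and $\nm y^2=z^TL^+z\leq R$. Hence $z^TC^+z=\ip y{u_i-u_j}\leq2\rho\sqrt R$, which is (iv). Similarly,
$$
v-1=\tr(LL^+)=\sum_i\ip{Q_i}{Q^TL^+(e_i-e_1)}\leq S\sqrt R=N\eta ,
$$
which completes (v).
\end{proof}

\subsection{Exchange of one treatment}

\begin{lemma}\label{lExchange}
Let $\xi$ be stable, let $t$ be a trial and let $j$ be a treatment. Then $D=u_j-u_{\xi(t)}$ satisfies
\begin{equation}\label{eExchange}
2\ip{f_t}D+(1-h_t)\nm D^2\leq2H\nm{f_t}^2+2\,(x_t^TC^+x_t)\nm D^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $j\neq\xi(t)$. Write $x=x_t$, $f=f_t$, $\beta=1-h_t$ and $z=e_j-e_{\xi(t)}$. Let $\xi'$ be the design obtained by using $j$ in trial $t$. Its design matrix is $T+e_tz^T$, so its information matrix is
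$$
C'=C+xz^T+zx^T+\beta zz^T=C+WAW^T,\qquad W=(x,z),\quad A=\begin{bmatrix}0&1\\1&\beta\end{bmatrix}.
$$
The vectors $x,z$ lie in $1_v^\perp$. We regard $C$ and $C'$ as operators on this space, on which $C$ is invertible. Put $c_{xx}=x^TC^+x$, $c_{xz}=x^TC^+z$ and $c_{zz}=z^TC^+z>0$. Then
$$
A^{-1}+W^TC^+W=\begin{bmatrix}c_{xx}-\beta&1+c_{xz}\\1+c_{xz}&c_{zz}\end{bmatrix},
$$
and $\Delta:=\det C'/\det C=(1+c_{xz})^2-(c_{xx}-\beta)c_{zz}$ is non-negative, because $C'$ is non-negative definite. Let
$$
E=c_{zz}\nm f^2-2(1+c_{xz})\ip fD+(c_{xx}-\beta)\nm D^2 .
$$
If $\Delta>0$, then the Woodbury formula and $Q^TC^+W=(f,D)$ give $\Psi(\xi')-\Psi(\xi)=E/\Delta$, so $E\geq0$ by stability. If $\Delta=0$, then $E=\nm{c_{zz}f-(1+c_{xz})D}^2/c_{zz}\geq0$. In both cases,
$$
2\ip fD+\beta\nm D^2\leq c_{zz}\nm f^2-2c_{xz}\ip fD+c_{xx}\nm D^2 .
$$
Since $c_{xz}^2\leq c_{xx}c_{zz}$ and $c_{zz}\leq H$, this implies \eqref{eExchange}.
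\end{proof}

The right-hand side of \eqref{eExchange} depends on the variances under $\xi$, which are not known in advance. The next proposition shows that stability itself forces them to be small. From now on we work under the conditions
\begin{equation}\label{eCond}
h\leq\frac12,\qquad \delta:=128\Lambda^2\eta\leq\frac14 .
\end{equation}
For blocks of size at least two, they reduce to $\eta\leq1/512$.

\begin{proposition}\label{pStable}
Suppose that \eqref{eCond} holds and that $\xi$ is stable. Then
\begin{equation}\label{eRho}
\rho\leq\frac{1+h}{1-h-8\eta}\cdot\frac SN,
\end{equation}
and for all trials $t$ and treatments $j$,
\begin{equation}\label{eStar}
2\ip{f_t}{u_j-u_{\xi(t)}}+(1-h_t)\nm{u_j-u_{\xi(t)}}^2\leq\delta\rho^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $\Psi=\Psi(\xi)$. We multiply \eqref{eExchange} by $\nu_j$ and sum over $j$ and $t$. Since $I-P$ is a projector, $\sum_t\nm{u_{\xi(t)}}^2\geq\sum_t\nm{f_t}^2=\Psi$. By \eqref{eBall} and Lemma \ref{lBasic}(ii), the sum of the left-hand sides is
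$$
-2\Psi+\sum_t(1-h_t)\big(\rho^2+\nm{u_{\xi(t)}}^2\big)\geq(1-h)N\rho^2-(1+h)\Psi .
$$
By \eqref{eBall} and Lemma \ref{lBasic}, the sum of the right-hand sides is at most
$$
2H\Psi+4\rho^2(v-1)\leq4\rho^2S\sqrt R+4\rho^2N\eta=8N\eta\rho^2 .
$$
Thus $(1-h-8\eta)N\rho^2\leq(1+h)\Psi\leq(1+h)S\rho$, which is \eqref{eRho}.

It follows that $\rho\leq4S/N$, and so $H\leq8\eta$ by Lemma \ref{lBasic}(iv). The triangle inequality applied to \eqref{eXF} yields $\nm{f_t}\leq2\Lambda\rho$ and $x_t^TC^+x_t\leq\Lambda^2H$. Hence the right-hand side of \eqref{eExchange} is at most $16\Lambda^2H\rho^2\leq\delta\rho^2$.
\end{proof}

For block designs, \eqref{eStar} has a simple meaning. Up to a small error, the point used in a trial is, among all $v$ points, the farthest from the centroid of the rest of its block.

Multiplying $Q$ by a positive constant does not affect stability, $w^*$, $\eta$, the ratio $\Psi(\xi)/S^2$, or the unit vectors
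$$
q_i=Q_i/\sqrt{d_i} .
$$
In the next lemma and in the proofs of Section \ref{sOptimal}, we therefore scale $Q$ so that $\rho=1$ for the design under consideration. Let $\beta_i$ be the mean of $1-h_t$ over the trials with $\xi(t)=i$, and define
\begin{equation}\label{eAY}
a_i=\frac{\sqrt{d_i}}{\beta_in_i},\qquad y_i=u_i-a_iq_i .
\end{equation}

\begin{lemma}\label{lFar}
Suppose that \eqref{eCond} holds, that $\xi$ is stable and that $\rho=1$. Then, for each $i$,
\begin{equation}\label{eFar}
1+\nm{y_i}^2\leq a_i^2+2\delta .
\end{equation}
In particular,
\begin{equation}\label{eLower}
a_i\geq\frac1{1+2\delta}\qquad\text{and}\qquad\frac{\sqrt{d_i}}{n_i}\geq\frac{1-h}{1+2\delta} .
\end{equation}
\end{lemma}

\begin{proof}
We average \eqref{eStar} over the trials with $\xi(t)=i$, use Lemma \ref{lBasic}(i) and divide by $\beta_i\geq1/2$. This gives $2a_i\ip{q_i}{u_j-u_i}+\nm{u_j-u_i}^2\leq2\delta$, that is, $\nm{u_j-y_i}^2\leq a_i^2+2\delta$ for all $j$. Now \eqref{eFar} follows from \eqref{eBall}. For \eqref{eLower}, note that $(1-2\delta)(1+2\delta)^2\geq1$ when $0\leq\delta\leq1/4$.
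\end{proof}

\section{Optimality}\label{sOptimal}

All the theorems of this section are stated for stable designs. In particular, they hold for every exact $A$-optimal design.

\subsection{General nuisance effects}

Whatever the form of the nuisance effects, a treatment cannot receive much more than its share if the leverages $h_t$ are small.

\begin{theorem}\label{tGeneral}
Suppose that \eqref{eCond} holds. Then every stable design $\xi$ in model \eqref{eModel} satisfies
$$
n_i\leq\frac{1+2\delta}{1-h}\,Nw_i^*\quad\text{for all }i,\qquad\text{and}\qquad\frac{S^2}N\leq\Psi(\xi)\leq\frac{1+h}{1-h-8\eta}\cdot\frac{S^2}N .
$$
\end{theorem}

\begin{proof}
The bounds on $\Psi(\xi)$ follow from Lemma \ref{lBasic}(iii) and \eqref{eRho}. With $\rho=1$, Lemma \ref{lBasic}(iii) also gives $S\leq N$. Hence $\sqrt{d_i}\leq Nw_i^*$, and the bound on $n_i$ follows from \eqref{eLower}.
\end{proof}

Theorem \ref{tGeneral} still allows a few treatments to be severely under-replicated. To exclude this, we use the structure of $P$.

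\subsection{Block designs for general contrasts}

\begin{theorem}\label{tBlocks}
Suppose that the trials are divided into blocks, each of size at least $k\geq2$, and that $\eta\leq1/512$. Then every stable design satisfies
\begin{equation}\label{eRatio}
\frac{n_i}{n_j}\leq\frac{k+1}{k-1}\,(1+512\eta)\sqrt{\frac{d_i}{d_j}}\qquad\text{for all }i,j .
\end{equation}
Consequently, $n_i=Nw_i^*\big(1+O(k^{-1}+\eta)\big)$ for all $i$.
\end{theorem}

\begin{proof}
Let $\rho=1$. Fix a block of size $m\geq k$. On this block, $h_t=1/m$, the vector $g_t$ equals the centroid $g$ of the points of the block, and the vectors $f_t$ sum to zero. The mean $V$ of $\nm{f_t}^2$ over the block satisfies $V\leq1-\nm g^2$.

Let $j$ be any treatment and put $z=u_j-g$, so that $u_j-u_{\xi(t)}=z-f_t$. Averaging \eqref{eStar} over the block gives $-2V+(1-1/m)(\nm z^2+V)\leq\delta$. Therefore,
$$
\nm z^2\leq\frac{m+1}{m-1}\big(1-\nm g^2\big)+2\delta .
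$$
If $\nm g\geq1/m$, the right-hand side is at most $(1+1/m)^2+2\delta$. If $\nm g<1/m$, then $\nm z\leq1+1/m$ by the triangle inequality. In both cases, $\nm z\leq1+1/k+\delta$. Taking $j=\xi(t)$, we obtain $\nm{f_t}\leq1+1/k+\delta$ for every trial $t$.

Now Lemma \ref{lBasic}(i) and \eqref{eLower} yield
$$
\frac{1-1/k}{1+2\delta}\leq\frac{\sqrt{d_i}}{n_i}\leq\Big(1+\frac1k\Big)(1+\delta)\qquad\text{for all }i .
$$
Since $(1+\delta)(1+2\delta)\leq1+4\delta=1+512\eta$, this proves \eqref{eRatio}. The last claim holds because $\min_jn_j/w_j^*\leq N\leq\max_jn_j/w_j^*$.
\end{proof}

The following examples show that the constant $(k+1)/(k-1)$ cannot be improved for odd $k$, and that a condition on $\eta$ is needed. Both concern $A$-optimal designs.

\begin{example}\label{exOdd}
Let $G$ be a single edge and let all blocks have odd size $k$. If treatment 1 occurs $m_B$ times in block $B$, then $1/\Psi=\sum_Bm_B(k-m_B)/k$. Thus the design with $m_B=(k+1)/2$ for all $B$ is $A$-optimal. It has $n_1/n_2=(k+1)/(k-1)$, although $d_1=d_2$ and $\eta=2/N$ is arbitrarily small.
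\end{example}

\begin{example}\label{exQueen}
Let $G$ be complete and let there be $v-1$ blocks of size two. In the $A$-optimal designs, one treatment, say the first, occurs in every block \citep[Section 9.1]{BaileyCameron}. Thus $n_1/(Nw_1^*)=v/2$ is unbounded, while $\eta=\sqrt{v/(2v-2)}\leq1$.
\end{example}

\subsection{Block designs for pairwise comparisons}

Theorem \ref{tBlocks} gives little for very small blocks. For systems represented by graphs, we now prove that the rule is asymptotically exact for \emph{every} block size, provided that
$$
\gamma=\max_{i\sim j}\,(d_id_j)^{-1/2}
$$
is small. This requires only that each edge has at least one end of large degree. For example, $\gamma=(v-1)^{-1/2}$ for comparisons with one control. The degrees may be of arbitrarily different orders of magnitude.

\begin{theorem}\label{tGraph}
Let $Q^T\tau$ be the system of pairwise comparisons given by a connected graph, let all blocks have the same size $k\geq2$, and suppose that $\eta\leq1/512$. Then every stable design $\xi$ satisfies
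$$
n_i=Nw_i^*\big(1+O(\gamma^{1/4}+\eta^{1/2})\big)\quad\text{for all }i,
$$
and
$$
\Psi(\xi)=\frac k{k-1}\cdot\frac{\big(\sum_i\sqrt{d_i}\big)^2}N\,\big(1+O(\gamma^{1/4}+\eta^{1/2})\big).
$$
\end{theorem}

\begin{proof}
The Gram matrix of $q_1,\ldots,q_v$ is the normalized Laplacian of the graph, whose eigenvalues lie in $[0,2]$ (e.g., \citealp{Chung}). Hence
\begin{equation}\label{eGram}
|\ip{q_i}{q_j}|\leq\gamma\quad(i\neq j),\qquad\sum_i\ip y{q_i}^2\leq2\nm y^2\quad(y\in\R^s).
\end{equation}
These are the only properties of the graph that we use, and they are preserved when $Q$ is scaled so that $\rho=1$. All $\beta_i$ are equal to $\beta=(k-1)/k$. Our aim is to show that all the numbers $a_i$ in \eqref{eAY} are close to 1.

\emph{Step 1: the points $y_i$.} Let $c_t$ be the centroid of the points used in the other $k-1$ trials of the block of $t$. Then $f_t=\beta(u_{\xi(t)}-c_t)$. By Lemma \ref{lBasic}(i), $y_i$ is the mean of $c_t$ over the trials with $\xi(t)=i$. So $y_i$ lies in the convex hull $\mathcal K$ of $u_1,\ldots,u_v$, and $a_i=\nm{u_i-y_i}\leq2$.

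Put $p_i=\ip{u_i}{q_i}$ and $\omega_i=-\ip{y_i}{q_i}$. Then
\begin{equation}\label{eSplit}
a_i=p_i+\omega_i,\qquad p_i\leq1 .
\end{equation}
Substituting $\nm{y_i}^2=\nm{u_i}^2-2a_ip_i+a_i^2$ into \eqref{eFar} gives $2a_ip_i\geq1-2\delta$, so $p_i>0$. Moreover, $a_i^2-1=(a_i+1)(a_i-1)\leq3(\omega_i)_+$, and \eqref{eFar} yields
\begin{equation}\label{eY}
\nm{y_i}^2\leq3(\omega_i)_++2\delta .
\end{equation}

\emph{Step 2: a maximum principle.} Let $\mu=4\sqrt\gamma+\delta$. Since $\gamma\leq1$, we have $\mu\geq4\gamma$; also $\mu^2\geq16\gamma$ and $\mu\geq\delta$. Define the convex functions
$$
\varphi(x)=(x-\mu)_+^2,\qquad F(y)=\sum_{i=1}^v\varphi\big(-\ip y{q_i}\big).
$$
The maximum of $F$ over $\mathcal K$ is attained at one of the points $u_1,\ldots,u_v$, say at $u_m$. We claim that $F(u_m)\leq22\mu$.

Write $b_i=-\ip{y_m}{q_i}$ and $b_i'=-\ip{u_m}{q_i}$. Then $b_m=\omega_m$ and $b_m'=-p_m<0$, so $\varphi(b_m')=0$. For $i\neq m$, the relation $u_m=y_m+a_mq_m$ and \eqref{eGram} give $b_i'\leq b_i+2\gamma$. As $\varphi$ is convex and non-decreasing,
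$$
\varphi(b_i')-\varphi(b_i)\leq2\gamma\,\varphi'(b_i+2\gamma)\leq4\gamma\,(b_i-\mu/2)_+\leq\frac{2\gamma}\mu\,b_i^2 ,
$$
where the last step uses $(b_i-\mu)^2\geq0$. Because $y_m\in\mathcal K$, summing over $i$ and applying \eqref{eGram} gives
$$
0\leq F(u_m)-F(y_m)\leq-\varphi(\omega_m)+\frac{4\gamma}\mu\nm{y_m}^2 .
$$
Together with \eqref{eY}, this implies
$$
(\omega_m-\mu)_+^2\leq\frac\mu4\big(3(\omega_m)_++2\mu\big).
$$
Since $(x-1)^2>(3x+2)/4$ for $x\geq3$, we conclude that $\omega_m\leq3\mu$. Then $\nm{y_m}^2\leq11\mu$ by \eqref{eY}. Finally, $b_i'-\mu\leq b_i$ for $i\neq m$, and therefore
$$
F(u_m)=\sum_{i\neq m}\varphi(b_i')\leq\sum_ib_i^2\leq2\nm{y_m}^2\leq22\mu ,
$$
as claimed.

\emph{Step 3: all treatments.} For every $i$ we have $y_i\in\mathcal K$, so $\varphi(\omega_i)\leq F(y_i)\leq22\mu$. Thus $\omega_i\leq\mu+\sqrt{22\mu}$. Combining this with \eqref{eLower} and \eqref{eSplit}, and noting that $\delta\leq\mu\leq5$, we get
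$$
a_i=1+O(\sqrt\mu),\qquad p_i=1+O(\sqrt\mu),\qquad 2/3\leq a_i\leq2 .
$$
By \eqref{eAY}, $n_i=Sw_i^*/(\beta a_i)$, and by Lemma \ref{lBasic}(ii), $\Psi(\xi)=S\sum_jw_j^*p_j$. Since $N=\sum_jn_j$,
$$
\frac{n_i}{Nw_i^*}=\frac{a_i^{-1}}{\sum_jw_j^*a_j^{-1}},\qquad
\frac{\beta N\Psi(\xi)}{S^2}=\Big(\sum_jw_j^*a_j^{-1}\Big)\Big(\sum_jw_j^*p_j\Big).
$$
Both expressions are $1+O(\sqrt\mu)$, and $\sqrt\mu=O(\gamma^{1/4}+\eta^{1/2})$.
\end{proof}

Theorems \ref{tBlocks} and \ref{tGraph} together give \eqref{eMain}. When $\gamma$ and $\eta$ are small, blocking multiplies the optimal sum of variances by about $k/(k-1)$ and leaves the optimal allocation essentially unchanged. The results also show that the exchange algorithm has no poor local optima in this range.

\begin{corollary}\label{cExchange}
Under the assumptions of Theorem \ref{tGraph}, let $\xi$ be stable and let $\xi^*$ be $A$-optimal. Then
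$$
\frac{\Psi(\xi^*)}{\Psi(\xi)}=1-O\big(\min\{k^{-1}+\eta,\ \gamma^{1/4}+\eta^{1/2}\}\big).
$$
\end{corollary}

\begin{proof}
Apply the estimates of $\Psi$ in Theorems \ref{tGeneral} and \ref{tGraph} to both designs.
\end{proof}

For graphs with large $Rd_{\min}$, such as long paths, a small $\eta$ requires more than large replications. We do not know whether, for $A$-optimal designs, $\eta$ can be replaced by $1/n^*_{\min}$ in \eqref{eMain}.

\subsection{Row-column designs and time trends}

\begin{theorem}\label{tOther}
Let $\xi$ be a stable design in model \eqref{eModel}.
\begin{enumerate}
\item[(i)] Suppose that the trials form an array with $k_1\geq4$ rows and $k_2\geq4$ columns, with additive row and column effects, and that $9\eta\leq1/512$. Then, for all $i$,
$$
n_i=Nw_i^*\Big(1+O\big((k_1^{-1}+k_2^{-1}+\eta)^{1/2}\big)\Big).
$$
\item[(ii)] Suppose that $h\leq M/N$ and $M\eta\leq1/512$ for some $M\geq1$. Then, for all $i$,
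$$
n_i=Nw_i^*\big(1+O(M\eta^{1/2})\big).
$$
\end{enumerate}
\end{theorem}

Part (ii) covers polynomial and trigonometric trends of a fixed degree at equally spaced times, with $M$ depending only on the degree.

\begin{proof}
In (i), $h_t=h\leq k_1^{-1}+k_2^{-1}$ for all $t$, and $\Lambda\leq3$. In (ii), $\sum_{t'}P_{tt'}^2=h_t$ gives $\Lambda^2\leq M$, and Lemma \ref{lBasic}(v) gives $h\leq M\eta$. So \eqref{eCond} holds in both cases. Let $\rho=1$. By \eqref{eLower} and Lemma \ref{lBasic}(i),
$$
\frac{1-h}{1+2\delta}\leq\frac{\sqrt{d_i}}{n_i}\leq1+\max_t\nm{g_t} .
$$
As in the proof of Theorem \ref{tBlocks}, it follows that $n_i/(Nw_i^*)=1+O(h+\delta+\max_t\nm{g_t})$. It remains to bound $g_t$.

Averaging \eqref{eStar} with the weights $\nu_j$ gives $-2\ip{f_t}{u_{\xi(t)}}+(1-h_t)(1+\nm{u_{\xi(t)}}^2)\leq\delta$. As $\nm{u_{\xi(t)}}\leq1$, this implies $\ip{g_t}{u_{\xi(t)}}\leq h+\delta$. Since $P$ is a projector,
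\begin{equation}\label{eG}
\sum_t\nm{g_t}^2=\sum_t\ip{g_t}{u_{\xi(t)}}\leq N(h+\delta).
\end{equation}

In (ii), the identity $g_t=\sum_{t'}P_{tt'}g_{t'}$ and the Cauchy-Schwarz inequality yield $\nm{g_t}^2\leq hN(h+\delta)\leq129M^2\eta$, which proves the claim.

In (i), fix two rows, and let $t,t'$ be their trials in one column. Put $D=u_{\xi(t)}-u_{\xi(t')}$. Adding \eqref{eStar} for the pairs $(t,\xi(t'))$ and $(t',\xi(t))$, we obtain
$$
\ip{g_t-g_{t'}}D\leq h\nm D^2+\delta\leq4h+\delta .
$$
The vector $g_t-g_{t'}$ is the difference of the two row centroids. It does not depend on the column, and it is the mean of $D$ over the columns. Averaging over the columns thus gives $\nm{g_t-g_{t'}}^2\leq4h+\delta$. By symmetry, the same bound holds for two trials in one row. By \eqref{eG}, some trial has $\nm{g_t}^2\leq h+\delta$, and every other trial is reached from it by one step in a row and one in a column. Hence $\max_t\nm{g_t}\leq5\sqrt{h+\delta}$.
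\end{proof}

\section{Blocks of size two}\label{sPairs}

If the graph and the block size are fixed, the first error term in \eqref{eMain} does not vanish as $N$ grows. For $k=2$, the limiting problem can be solved explicitly, and not only for the $A$-criterion.

By a \emph{pair design} we mean a probability distribution $c=(c_{ij})$ on the unordered pairs of distinct treatments, where $c_{ij}$ is the proportion of the blocks that consist of $i$ and $j$. Only the numbers of blocks are made continuous; each block still has two trials. The information matrix per trial and the treatment proportions are
$$
C(c)=\frac14\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^T,\qquad w_i(c)=\frac12\sum_{j\neq i}c_{ij} .
$$
Thus the possible matrices $C(c)$ are exactly the symmetric matrices with zero row sums, non-positive off-diagonal entries and trace $1/2$. For a feasible $c$, let $\kappa_1,\ldots,\kappa_{v-1}$ be the reciprocals of the positive eigenvalues of $Q^TC(c)^+Q$. The design is $\Phi_p$-optimal if it minimizes $\sum_l\kappa_l^p$ for $p\in(-\infty,0)$, maximizes $\prod_l\kappa_l$ for $p=0$, or maximizes $\min_l\kappa_l$ for $p=-\infty$.

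The solution combines two known ingredients. The first is optimization over all matrices with a given trace; for the $A$-criterion, see \citet{KaoEA} and \citet{MorganStallings}. The second is that fractional powers preserve the sign pattern of a Laplacian (cf. \citealp{MicchelliWilloughby}). Together they show that, for pairwise comparisons, the ideal information matrix always belongs to a design. We put $L^0=I-1_v1_v^T/v$.

\begin{theorem}\label{tPairs}
Let $Q^T\tau$ be given by a connected graph with Laplacian $L$. Let $p\in[-\infty,0]$ and $\alpha=p/(p-1)$, with $\alpha=1$ for $p=-\infty$. Then the unique $\Phi_p$-optimal pair design and its treatment proportions are
$$
c_{ij}^*=-\frac{2(L^\alpha)_{ij}}{\tr(L^\alpha)},\qquad w_i(c^*)=\frac{(L^\alpha)_{ii}}{\tr(L^\alpha)} .
$$
Moreover, $d_i(d_i+1)^{\alpha-1}\leq(L^\alpha)_{ii}\leq d_i^\alpha$ for all $i$.
\end{theorem}

\begin{proof}
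We first optimize over all positive definite operators $C$ on $1_v^\perp$ with trace $1/2$. On this space, let $K=L^{-1/2}CL^{-1/2}$. The eigenvalues of $K$ are $\kappa_1,\ldots,\kappa_{v-1}$, and the constraint is $\tr(LK)=1/2$.

For $p=-\infty$, we have $\tr(L)\min_l\kappa_l\leq1/2$, with equality only if $K$ is a multiple of the identity, that is, if $C$ is a multiple of $L$.

For finite $p$, write $K$ in an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_l$. The functions $x^p$ for $p<0$ and $-\log x$ are strictly convex. By Jensen's inequality, replacing $K$ by its diagonal strictly improves the criterion unless $K$ is already diagonal, and it preserves the constraint. For diagonal $K$, we minimize a strictly convex function subject to $\sum_l\lambda_l\kappa_l=1/2$. The Lagrange conditions give the unique solution $\kappa_l\propto\lambda_l^{1/(p-1)}=\lambda_l^{\alpha-1}$. In all cases, the unique optimum is $C=L^\alpha/(2\,\tr(L^\alpha))$.

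This matrix belongs to a pair design if $(L^\alpha)_{ij}\leq0$ for $i\neq j$. That is clear for $\alpha\in\{0,1\}$. For $0<\alpha<1$, it follows from
$$
L^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\big(I-\exp(-xL)\big)\,x^{-1-\alpha}\,dx ,
$$
because $\exp(-xL)=\exp(-xv)\exp(x(vI-L))$ has non-negative entries. Reading off the entries of $C$ gives the formulas for $c^*$ and $w(c^*)$.

Finally, let $X$ be a random eigenvalue of $L$, distributed according to the spectral measure of $L$ at $e_i$. Then $\mathbb EX=d_i$ and $\mathbb EX^2=d_i^2+d_i$, and $(L^\alpha)_{ii}=\mathbb EX^\alpha$ for $\alpha>0$. The upper bound follows from the concavity of $x^\alpha$. The distribution of $X$ reweighted by $X/d_i$ has mean $d_i+1$, so the lower bound follows from the convexity of $x^{\alpha-1}$. The case $\alpha=0$ is obtained in the limit.
\end{proof}

\citet{Rosa} contrasts two uses of graphs: the graph of the comparisons, and the edge-weighted graph of a block design. Theorem \ref{tPairs} links them. The Laplacian of the optimal design is proportional to a power of the Laplacian of the comparisons, with the exponents $0$, $1/2$ and $1$ for $D$-, $A$- and $E$-optimality, respectively. The theorem also shows that, for a fixed graph, all the exact optimal designs may stay away from the square-root rule.

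\begin{example}\label{exPath}
Consider the comparisons $\tau_2-\tau_1$ and $\tau_3-\tau_2$. The positive eigenvalues of $L$ are $1$ and $3$, with eigenvectors $(1,0,-1)^T$ and $(1,-2,1)^T$. Hence the $A$-optimal pair design has
$$
w_2(c^*)=\frac{2/\sqrt3}{1+\sqrt3}=1-\frac1{\sqrt3}\approx0.423,\qquad\text{whereas}\qquad w_2^*=\sqrt2-1\approx0.414 .
$$
A block with a repeated treatment carries no information, so every exact $A$-optimal design defines a pair design. As the number of blocks grows, $c^*$ can be approximated arbitrarily well by exact designs. By compactness and the uniqueness of $c^*$, every sequence of exact $A$-optimal designs therefore has $n_2/N\to1-1/\sqrt3$. Since $\eta\to0$, the first error term in \eqref{eMain} cannot be omitted.
\end{example}

\end{document}
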